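# Transformers with Small Bias and Small Attention Scores Provably Learn Two-Mixture of Linear Classification Exactly up to Weight 5/9

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) proved that a two-headed ReLU transformer learns a mixture of two linear classification tasks when the groups are equally likely and each sample has three tokens. We study how far these assumptions can be relaxed. Let $p$ be the weight of the larger group and $\omega$ the small initialization scale of the attention.

For $p\le 5/9$ and any positive ReLU bias, the infinite-width transformer learns the task after a delay of $O(\log(1/\omega))$, under both three-stage and simultaneous training. The constant $5/9$ is optimal. For $p>5/9$ and a small enough bias, the ReLU that should fire on the minority's hard samples switches off. It stays off, at any width and however the attention is trained, for as long as the attention scores remain below a small constant. The original analysis works with scores of this kind. With no restriction on the scores, simultaneous training needs time $\exp(\Omega(\sqrt{\log(1/\omega)}))$, and a vanishing weight decay on the attention makes the failure permanent.

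Finally, with four or more tokens, infinite-width three-stage training fails even at equal weights, if the bias and scores are small and the first stage is not too short.

## 1 Introduction

Mixture of linear classification is a minimal test of whether attention learns to match one token with another. A sample contains a group token and several signed features, and its label is the sign of the feature that belongs to the indicated group. Yang et al. (2025) explained how a transformer learns this task in three stages. The neurons first align with the signals, the attention then makes the features separable, and the neurons finally fit those features as in logistic regression.

Their proof relies on the symmetry between the groups, and they ask which data distributions allow the margin to improve during training. Unequal group frequencies are the mildest departure from this symmetry. They change neither the possible samples nor their labels, so one might expect them only to change constants. This leads to our question:

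> *How much imbalance can this learning mechanism tolerate?*

**Our contributions.**

1. We extend the infinite-width convergence guarantee to all weights $p\le5/9$ and all biases $b>0$. We also prove it for simultaneous training, which Yang et al. (2025) studied experimentally.
2. We show that $5/9$ cannot be increased. For $p>5/9$ and small $b$, no attention with scores below a certain constant lets the neurons learn the task, even if it makes the features separable. At the originally suggested bias $b=1/2$, the weight $p=7/8$ is a counterexample.
3. For the same parameters, we prove a lower bound on the time of simultaneous training that exceeds every power of $\log(1/\omega)$.
4. We find the same obstruction in the original balanced distribution for every sequence length $L\ge4$, under infinite-width three-stage training with small bias and scores and a long enough first stage.

### 1.1 Related Work

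**Mixture of linear classification.** The closest work is Yang et al. (2025), whose model and algorithm we use. Li et al. (2025) treat more groups by routing samples to several transformers. Both works draw the group uniformly.

**Training dynamics of transformers.** In the in-context setting of Huang et al. (2023), rare features are learned later than frequent ones, but they are learned. Han & Ghoshdastidar (2026) prove that an output–attention–output schedule succeeds on a language recognition task where shorter schedules fail. We give a limit of the three-stage schedule itself.

**Inactive ReLUs and shortcuts.** ReLU networks are known to abandon samples or stop at spurious stationary points (Swirszcz et al., 2016; Lee et al., 2022; Boursier & Flammarion, 2024). LaBonte & Muthukumar (2026) show that a very strong linear shortcut suppresses an XOR signal in a two-layer network. Our shortcut can be weak, and we locate the exact strength at which it becomes harmful in the small-bias limit.

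**Techniques.** Our potential function adapts the max-margin arguments of Soudry et al. (2018) and Ji & Telgarsky (2019) to data that are never fitted and features that change adversarially. Lemma 5.3 uses the normalized-margin argument of Lyu & Li (2020).

## 2 Settings

**Notations.** Norms are Euclidean or Frobenius. Constants may depend on $p$ and $b$ unless called absolute, but never on $\omega$, $\epsilon$ or $t$.

### 2.1 Data Distribution

**Definition 2.1** (Unbalanced two-mixture). *Let $v_1,v_2,c_1,c_2$ be orthonormal, and let $p_1=p\in[1/2,1)$ and $p_2=q=1-p$. Draw a group $k$ with probability $p_k$ and independent uniform signs $y,y'$. The sample is $X=(c_k,\,yv_k,\,y'v_{3-k})$, with label $y$.*

Only the span of the tokens matters. We identify it with $\mathbb R^4$, in the order $(v_1,v_2,c_1,c_2)$. The positive samples are

$$E_1=(c_1,v_1,v_2),\quad E_2=(c_2,v_1,v_2),\quad F_1=(c_1,v_1,-v_2),\quad F_2=(c_2,-v_1,v_2).$$

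The $E_k$ are **consistent** and the $F_k$ are **conflicting**. The negative samples are their mirror images $\bar X=DX$, where $D=\mathrm{diag}(-1,-1,1,1)$. Each sample of group $k$ has probability $\pi_X=p_k/4$.

### 2.2 Transformer Architecture and Loss Function

Head $s\in\{+,-\}$ has a neuron $w_s$ and attention weights $Z_s=[W_{Ks},W_{Qs}]\in\mathbb R^{m\times8}$. Its **scores** are the entries of $A_s=W_{Ks}^\top W_{Qs}$. For a fixed bias $b>0$, set

$$\phi_s(X)=\sum_l X\,\mathrm{softmax}(X^\top A_sx_l),\qquad h_s(X)=w_s^\top\phi_s(X)+b,$$

$$f(X)=\sigma(h_+(X))-\sigma(h_-(\bar X)),$$

where $\sigma$ is the ReLU. This is the model of Yang et al. (2025) after the orthogonal change of variables $D$ in the negative head. With $\ell(x)=\log(1+e^{-x})$, the population loss is

$$\mathcal L=\sum_{s}\sum_{X\text{ positive}}\pi_X\,\ell(M_s(X)),\qquad M_s(X)=\sigma(h_s(X))-\sigma(h_{-s}(\bar X)).$$

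We write $g(x)=-\ell'(x)=\frac12(1-\tanh\frac x2)$.

A gradient flow is an absolutely continuous curve that obeys the gradient equations almost everywhere. In these equations, $\sigma'(h_s(X))$ is a measurable **gate** $\theta_s(X)\in[0,1]$, equal to $1$ when $h_s(X)>0$ and to $0$ when $h_s(X)<0$ (Filippov, 1988).

**Definition 2.2** (Infinite-width model). *The initialization is $Z_\pm(0)=\omega I_8$, and the two heads remain identical.*

The dynamics depend on $Z_s$ only through $Z_s^\top Z_s$. Hence this is the $m\to\infty$ model for $\mathcal N(0,\omega^2/m)$ entries used by Yang et al. (2025, Lemmas C.1 and C.4). We drop the index $s$ when the heads agree.

## 3 Guiding Calculation and Algorithm

### 3.1 A Race Between Two Alignments

Suppose the attention is uniform. Write

$$z=w+b(c_1+c_2)=(a_1,a_2,B_1,B_2),\qquad u=a_1+a_2,\qquad d=a_1-a_2.$$

The majority makes $d$ positive. The correct ReLU on the minority sample $F_2$ has input $B_2-d$, so it stays active only if $B_2$ keeps up with $d$.

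When $b$ and the weights are small, $g\approx1/2$. Once the consistent samples activate only one head, we get

$$\dot d\approx\tfrac12-q,\qquad \dot B_2\approx\tfrac q8.$$

Thus $d$ wins exactly when $q<4/9$. The rest of the paper proves that this early race decides the outcome.

### 3.2 Three-Stage Training Algorithm

**Algorithm 1** (Yang et al., 2025). Start from $w_\pm=0$.

1. On $[0,T_1]$, run gradient flow on $w_\pm$ for $\mathcal L$.
2. On $[T_1,T_2]$, run gradient flow on $Z_\pm$ for the loss conditioned on conflicting samples.
3. After $T_2$, run gradient flow on $w_\pm$ for $\mathcal L$.

**Simultaneous training** is gradient flow for $\mathcal L$ on all weights, also from $w_\pm=0$.

## 4 Main Results

**Theorem 4.1** (Learning up to $5/9$). *Let $1/2\le p\le5/9$ and $b>0$, and consider the infinite-width model.*

*(a) Fix $\delta>0$ and then a sufficiently large $T_1$. For all small $\omega$ there is $T_2=O(\log(1/\omega))$ such that Algorithm 1 keeps all scores in $[-\delta,\delta]$ and satisfies $\mathcal L(t)=O(1/(t-T_2))$ for $t>T_2$.*

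*(b) For all small $\omega$ and all $\epsilon>0$, simultaneous training reaches loss $\epsilon$ in time $O\big(\log\frac1\omega+\frac1\epsilon(\log\log\frac1\omega)^2\big)$.*

The lower bound uses the following condition.

**Condition 1.** $\;9p-5>4b+\sqrt{8qb}$.

For every $p>5/9$, this holds once $b$ is small enough. It also holds at $(p,b)=(7/8,1/2)$.

**Theorem 4.2** (Failure beyond $5/9$). *Under Condition 1 there are $\delta_0,\kappa>0$ such that, at any width,*

$$\mathcal L(t)\ge\tfrac q2\log2 \tag{1}$$

*in each of the following situations.*

*(a) The neurons follow gradient flow from zero, and the attention follows an arbitrary measurable path whose scores lie in $[-\delta_0,\delta_0]$ up to time $t$. This includes Algorithm 1, for all stage lengths, as long as its scores stay in this range.*

*(b) Training is simultaneous, $\omega$ is small, $\|Z_\pm(0)\|^2\le\omega$, and $t\le\exp(\kappa\sqrt{\log(1/\omega)})$.*

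*(c) Training is as in (b), with a term $-\eta Z_s$ added to $\dot Z_s$ for some $\eta\ge\exp(-\kappa\sqrt{\log(1/\omega)})$, and $t$ is arbitrary.*

Parts (b) and (c) assume nothing about the scores after initialization. For small $\omega$, their initial condition holds in the infinite-width model. By Markov's inequality, it also holds with probability at least $1-16\omega$ under Gaussian initialization of any width.

Part (a) addresses the regime of Yang et al. (2025, Lemmas E.1–E.3), whose second stage ends while the scores are below a small constant. Such scores are enough to represent the target. Take

$$A_\pm=\delta\sum_kc_kv_k^\top,\qquad w_\pm=\alpha\sum_kc_k. \tag{2}$$

Only the query $yv_k$ attends non-uniformly, and its attention to $c_k$ is larger when $y=1$. Every margin is therefore a positive multiple of $\alpha$. Yet, for $\delta\le\delta_0$, neurons trained from zero fail even if they are given this attention from the start.

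## 5 Proof Outline

### 5.1 Stage 1: The Minority Gate Stays Open or Closes

Call a state **blocked** if, for both $s$,

$$h_s(E_1),\ h_s(E_2),\ h_s(F_1)>0>h_s(F_2).$$

In a blocked state $M_\pm(F_2)\le0$, so (1) holds.

**Lemma 5.1** (Uniform attention). *In both cases below, the neuron flow from zero with $A_\pm=0$ has a unique solution $w^0$, and its heads agree.*

*(i) If $p\le5/9$, then $d\to d^*:=\frac12\log(p/q)$ and $w^0=\gamma\,(2,2,1,1)+O(1)$. Here $\gamma=B_2-b$ is nondecreasing, tends to infinity, and is $O(\log(2+t))$.*

*(ii) Under Condition 1, $d\ge0$ throughout, and the state is blocked at all times after some $t_1$.*

### 5.2 Stage 2: Attention Corrects the Majority's Shortcut

Below the threshold, $d$ stays bounded while $\gamma$ grows. Scores of order $1/\gamma$ can then overcome $d$. Put $\epsilon_0=e^{-b-5}$.

**Lemma 5.2** (Escape). *In either setting of Theorem 4.1, there is $T_2=O(\log(1/\omega))$ with $\mathcal L(T_2)\le\epsilon_0$. In (a), the scores stay in $[-\delta,\delta]$ and $\|w(T_2)\|=O(1)$. In (b), $\|w(T_2)\|=O(\log\log(1/\omega))$.*

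### 5.3 Stage 3: Convergence or a Trap

**Lemma 5.3** (Convergence). *In either setting of Theorem 4.1, $\mathcal L(T_2)\le\epsilon_0$ implies $\mathcal L(t)\le2\|w(T_2)\|^2/(t-T_2)$ for $t>T_2$.*

Lemmas 5.2 and 5.3 prove Theorem 4.1.

Above the threshold, the difficulty is that the neurons diverge, so even small scores move the ReLU inputs by unbounded amounts. We therefore control the direction of the neurons. Let $z_s=w_s+b(c_1+c_2)$, $z=(z_+,z_-)$ and $r=\|z\|/\sqrt{14}$, and define

$$\hat z=(2,1,1,-1),\qquad \tilde z=\hat z-\tau c_2,\qquad \Psi=\langle\tilde z,z_++z_-\rangle-14(1-\tau)r.$$

In a blocked state, the total weight of the samples that contribute to the gradient is

$$\lambda=\sum_s\Big[\sum_{X\in\{E_1,E_2,F_1\}}\pi_Xg(M_s(X))+\tfrac q4\,g(M_s(F_2))\,\theta_{-s}(\bar F_2)\Big].$$

**Lemma 5.4** (Trap). *There are absolute constants $\tau,\delta_1>0$ and a constant $R$ such that the following hold whenever the scores lie in $[-\delta_1,\delta_1]$.*

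*(i) If $\Psi\ge R$, then $r\ge R$, the state is blocked, and $M_s(X)\ge r$ for $X\in\{E_1,E_2,F_1\}$.*

*(ii) If the state is blocked and $r\ge R$, then the neuron flow satisfies $\dot\Psi\ge\tau\lambda/8$.*

The set $\{\Psi>R\}$ is thus invariant for every such attention path. Appendix D shows that the flow enters it and deduces Theorem 4.2.

## 6 General Number of Tokens

We now return to the balanced distribution of Yang et al. (2025). The group $k$ is uniform on $[K]$. A sample contains $c_k$, $yv_k$ and $L-2$ independent distractors $\pm v_j$, with uniform signs and uniform $j\ne k$. Let $S$ be the sum of the $L-1$ signs.

We consider infinite-width solutions that respect the symmetries between heads and between groups. In Stage 1, $h(X)$ depends on $X$ only through $S$, and we take the gates to do so too.

**Theorem 6.1.** *Let $K\ge2$, $L\ge4$ and $0<b\le1/(400L)$. There is $\delta_L>0$ with the following property. If $T_1\ge K$ and Stage 2 ends with scores in $[-\delta_L,\delta_L]$, then throughout Stage 3 every sample with $yS<0$ has $yf(X)\le0$.*

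The theorem allows any choice of training samples in Stage 2 that respects the symmetries. The model fails wherever majority voting gives the wrong sign. This event has positive probability, which tends to $1/2$ as $L\to\infty$. The construction (2) still solves the task.

## 7 Discussion

Separable attention features do not guarantee that the last stage succeeds, because the first stage may already have removed samples from the gradient. With small bias and small scores, this limits the tolerable imbalance to exactly $5:4$ and rules out longer sequences.

We do not prove permanent failure when the scores are allowed to become large. It remains open whether a much longer Stage 2 reopens the closed gate, and whether simultaneous training without weight decay does so after the time in Theorem 4.2(b). For a fixed $b$, we also leave open the weights between $5/9$ and the range of Condition 1.

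## A Gradient Flow

Summing over positive $X$, the neuron equation is

$$\dot w_s=\sum_X\pi_X\big[g(M_s(X))\theta_s(X)\phi_s(X)-g(M_{-s}(X))\theta_s(\bar X)\phi_s(\bar X)\big]. \tag{3}$$

Let $G_s$ be the same sum with $\phi_s$ replaced by $\nabla_{A_s}h_s$. The attention equation is

$$\dot Z_s=Z_s\mathcal G_s,\qquad \mathcal G_s=\begin{pmatrix}0&G_s\\G_s^\top&0\end{pmatrix}. \tag{4}$$

We use the following elementary facts.

- The speed $\|\dot w_s\|$ is bounded by an absolute constant.
- The first two derivatives of $h_s$ in $A_s$ are $O(\|w_s\|)$.
- If the scores lie in $[-\delta,\delta]$, then $\phi_s(X)=\phi^0(X)+O(\delta)$, where $\phi^0(X)$ is the sum of the tokens.
- The loss being descended decreases at a rate equal to the squared speed. The chain rule is valid because $\dot h=0$ almost everywhere on $\{h=0\}$.

**Lemma A.1** (Finite-time stability). *In either case of Lemma 5.1, fix $T$. As $\delta\to0$, all solutions of (3) from zero with scores in $[-\delta,\delta]$ converge to $w^0$ uniformly on $[0,T]$.*

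*Proof.* Take a sequence of solutions with $\delta\to0$. Along a subsequence, the neurons converge uniformly and the gates converge weak-\* in $L^\infty$. A limiting gate equals $1$ where the limiting input is positive and $0$ where it is negative. The limit therefore solves (3) with $A_\pm=0$, so it equals $w^0$. □

## B Stage 1: Proof of Lemma 5.1

We first describe a solution with identical heads and then prove uniqueness. The ReLU inputs are $B_k\pm u$ on consistent samples and $B_k\pm d$ on conflicting ones.

Initially all gates are open, $B_k=b$, and

$$\dot u=g(2u),\qquad \dot d=p\,g(2d)-q\,g(-2d)=\tfrac12-q-\tfrac12\tanh d. \tag{5}$$

Hence $0\le d<u$ for $t>0$, and $u$ reaches $b$ in finite time. From then on, while $d<B_2$, the equation for $d$ is unchanged and

$$\dot B_k=\tfrac{p_k}4\,g(u+B_k),\qquad u-b=2(B_1-b)+2(B_2-b). \tag{6}$$

These equations give $u>B_1\ge B_2$, with $B_1>B_2$ if $p>q$. So exactly the gates of $\bar E_1$ and $\bar E_2$ are closed, as (6) presumes.

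**Case (i).** Since $\dot B_1\le\frac pq\dot B_2\le\frac54\dot B_2$, we have $u\le\frac92B_2$. Suppose that $d=B_2$ for the first time. Then $d\ge b>0$, and

$$\dot B_2\ge\tfrac1{18}\big(1-\tanh\tfrac{11d}4\big)\ge\tfrac1{18}-\tfrac{11}{72}\tanh d>\tfrac1{18}-\tfrac12\tanh d\ge\dot d.$$

This is impossible at a first meeting. Thus (6) holds forever, and $d\to d^*$.

For $x,x'\ge0$ we have $g(x+x')\le2e^{-x'}g(x)$, so $B_1-B_2\le\log(2p/q)$. If $B_2$ were bounded, then $u$ would be bounded and $\dot B_2$ would be bounded away from zero. Hence $B_2\to\infty$. Finally, $\dot B_2\le e^{-B_2}$. Together with (6), this proves the stated asymptotics.

**Case (ii): the gate closes.** Let $\Delta=9p-5-4b$. While $d\le B_2$, we have $\dot B_2\le q/8$ and $d\le b+qt/8$. Using $\tanh d\le d$,

$$\dot d-\dot B_2\ge\tfrac18(\Delta-qt/2).$$

The right side is positive on $[0,2\Delta/q)$, and its integral there is $\Delta^2/(8q)>b$. So at some time $t_1$ we have $d=B_2=:\beta$ and $\dot d>\dot B_2$. Also $0<\beta<d^*$, and $u>B_1>\beta$.

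Near $t_1$, only the gates $\theta_s(F_2)$ can change. The derivative $\dot h_s(F_2)$ is increasing in $\theta_s(F_2)$ and is negative even when that gate equals $1$. Every continuation therefore becomes blocked immediately.

**Case (ii): the gate stays closed.** Let $N=\max(d,B_1)$. While the state is blocked and $u>N$, write $\theta_k=\theta(\bar F_k)$ and $g_k=g(M(F_k))$. Then

$$\dot u=\tfrac p2g(u+B_1)+\tfrac q2g(u+B_2),\qquad \dot d=\tfrac p2(1+\theta_1)g_1-\tfrac q2\theta_2g_2,$$

$$\dot B_1=\tfrac p4[g(u+B_1)+(1-\theta_1)g_1],\qquad \dot B_2=\tfrac q4[g(u+B_2)-\theta_2g_2].$$

In particular, $u$ and $B_1$ increase. We make four further observations.

1. For $d\ge0$ we have $M(F_1)\le2d$ and $M(F_2)\ge-2d$. Thus $\dot d$ is at least half of its expression in (5). By comparison, $d$ stays above a strictly increasing function that starts at $\beta$.
2. If $B_2>0$, then $\theta_2=1$ and $g_2\ge1/2$, so $\dot B_2<0$. Hence $B_2\le\beta$.
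3. If $d>B_1$, then $\theta_1=0$ and $\dot d\le\frac p2g(d+B_1)$. If $d\le B_1$, then $(1-\theta_1)g_1\le g(2B_1)$ and $\dot B_1\le\frac p2g(2B_1)$. In both cases $\dot N\le\frac p2g(N+B_1)$ almost everywhere. Since $g$ is $\frac14$-Lipschitz, $\frac{d}{dt}(u-N)\ge-(u-N)/8$.
4. If $u+B_2<u-d$, then $\theta_2=0$ and $u+B_2$ increases. By the previous point, $u+B_2$ is bounded away from zero on bounded intervals.

None of the strict inequalities defining this regime can therefore fail in finite time.

**Uniqueness.** On the convex set where $h_s(X)>0$ for all positive $X$ and both $s$, each $M_s(X)$ is concave in $(w_+,w_-)$. The same is true on the convex set of blocked states. On each set, $\mathcal L$ is convex and (3) is a subgradient flow, so the distance between two solutions cannot increase. Our solution lies in these open sets at all times except $t_1$, where every continuation enters the second set. This proves uniqueness. □

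## C Stage 2: Proof of Lemma 5.2

Let $\mathcal L_F=\frac12[p\,\ell(M(F_1))+q\,\ell(M(F_2))]$. For Algorithm 1, rescale time in Stage 2 by a factor of two, so that it descends $\tilde{\mathcal L}=\mathcal L_F$, and freeze $w^0$ and $\gamma$ at $T_1$. For simultaneous training, put $\tilde{\mathcal L}=\mathcal L$, and let $T_1$ be a large constant used only in the analysis. In both cases $-\dot{\tilde{\mathcal L}}\ge2\|\dot Z\|^2$.

Below, $o(1)$ denotes a quantity that can be made uniformly small by taking $T_1$ large and then $\omega$ small. By Lemmas 5.1 and A.1,

$$\tilde{\mathcal L}(T_1)=\mathcal L_*+o(1),\qquad \mathcal L_*:=\min_\alpha\tfrac12[p\,\ell(\alpha)+q\,\ell(-\alpha)].$$

### C.1 The Attention Gradient

Put $e=v_1-v_2$, $\varepsilon_1=1$, $\varepsilon_2=-1$ and $x=\gamma\|Z\|^2$. At $A=0$,

$$\nabla_Ah(X)=\tfrac13\sum_l\big(w^\top x_l-\tfrac13w^\top\phi^0(X)\big)\,x_l\,\phi^0(X)^\top.$$

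Suppose that $w=w^0+O(1)$ and $x$ is bounded. Then all conflicting gates are open, and the consistent samples contribute $o(1)$ to $\mathcal L$ and to $G$. Subtracting the formula for $\bar F_k$ from that for $F_k$ gives

$$\nabla_AM(F_k)=\gamma J_k+O(1+x),\qquad M(F_k)=2\varepsilon_kd+\gamma\langle J_k,A\rangle+o(1), \tag{7}$$

where

$$J_k=\varepsilon_k\Big[\big(\tfrac49c_k+\tfrac43(v_1+v_2)\big)e^\top-\tfrac29\,e\,c_k^\top\Big].$$

With $\xi=(c_1-c_2)/\sqrt2$, $\hat e=e/\sqrt2$ and $G_0=\xi\hat e^\top-\frac12\hat e\xi^\top$, we have

$$J_1+J_2=\tfrac89G_0,\qquad J_k^\top\xi=\tfrac49\hat e,\qquad J_k\xi=-\tfrac29\hat e. \tag{8}$$

### C.2 Growth of Scores

Consider the period after $T_1$ during which $x\le x_0$ and $\|w-w^0\|\le x_0$. Both weights $\lambda_k=\frac{p_k}4g(M(F_k))$ equal $pq/4+O(x_0)+o(1)$. For a small constant $x_0$, (7) and (8) give

$$\mathcal G=\mu(\mathcal G_0+\mathcal E),\qquad \mu=\tfrac29pq\gamma\ge1,\qquad \|\mathcal E\|\le\tfrac1{30},$$

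where $\mathcal G_0$ is built from $G_0$ as in (4). Its top eigenvalue is $1$, with eigenvector $\zeta=(\xi,\hat e)/\sqrt2$, and its other eigenvalues are at most $1/2$. Writing $\psi=\|Z\zeta\|$, we obtain

$$\tfrac d{dt}\log\psi\ge0.9\mu\ \text{ if }\psi\ge\tfrac13\|Z\|,\qquad \tfrac d{dt}\log\|Z\|\le0.6\mu\ \text{ if }\psi\le\tfrac13\|Z\|. \tag{9}$$

So the cone $\{\psi\ge\|Z\|/3\}$ is invariant. It contains $I_8$, and hence contains $Z(T_1)$ in Algorithm 1.

For simultaneous training, (4) shows that all singular values of $Z(T_1)$ are $\Theta(\omega)$. Write $Z(t)=Z(T_1)U(t)$, where $U$ solves the same linear equation from $I_8$. Applying (9) to $U$ gives $\|Z(t)\|=\Omega(\omega\,e^{0.9\int\mu})$. The second inequality in (9) then forces $Z$ into the cone by a time independent of $\omega$. For small $\omega$, Lemma A.1 ensures that the period lasts that long. We rename this time $T_1$.

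The neurons stay close to $w^0$. They are frozen in Algorithm 1. In simultaneous training, the uniform-attention loss is convex in this region, and attention perturbs its gradient by $O(x)$. Therefore

$$\|w-w^0\|\le o(1)+O\Big(\int x\,dt\Big)\le o(1)+O(\psi^2)=o(1),$$

where we used $x\le9\gamma\psi^2=O(\frac d{dt}\psi^2)$.

By (9), the period thus ends with $x=x_0$, at a time $t_2=O(\log(1/\omega))$. For small $\omega$ we have $t_2>T_1+1$. On $[t_2-1,t_2]$, the quantity $\psi$ at least doubles, $\gamma$ changes by $O(1)$, and

$$-\dot{\tilde{\mathcal L}}\ge2\dot\psi^2\ge0.9\mu\,\tfrac d{dt}\psi^2.$$

Since $\gamma\psi^2\ge x_0/9$ at $t_2$, we get $\tilde{\mathcal L}(t_2)\le\mathcal L_*-\kappa_1$ for a constant $\kappa_1>0$ independent of $T_1$.

### C.3 Fitting the Conflicting Samples

Fix $\gamma=\gamma(t_2)$. Continue while $\mathcal L_F>\epsilon_0/2$, $t\le t_2+1$ and $x\le x_1$, where $x_1$ is chosen below. The expansions (7) remain valid.

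Since $\ell$ is decreasing and $1$-Lipschitz, $\mathcal L_F\le\mathcal L_*-\kappa_1$ forces $M(F_1)+M(F_2)\ge\kappa_1$. By (7) and (8),

$$\gamma Y\|Z\|\ge\kappa_1/2,\qquad Y:=\max(\|W_K\hat e\|,\|W_Q\hat e\|).$$

Since $g=1-e^{-\ell}$ and $\mathcal L_F>\epsilon_0/2$, the sum $\lambda_1+\lambda_2$ is bounded below by a positive constant. Applying (7) and (8) to $\dot W_K\xi=W_QG^\top\xi$ and $\dot W_Q\xi=W_KG\xi$ gives

$$\|\dot Z\|\ge\tfrac29\gamma(\lambda_1+\lambda_2)Y-O((1+x)\|Z\|)\ge\kappa_2/\|Z\|.$$

The constant $\kappa_2>0$ does not depend on $x_1$, because $(1+x)\|Z\|^2=o(1)$. It follows that

$$-\dot{\tilde{\mathcal L}}\ge\kappa_2\tfrac d{dt}\log x\qquad\text{and}\qquad -\dot{\tilde{\mathcal L}}\ge2\kappa_2^2\gamma/x_1.$$

The loss can decrease by at most $1$. With $x_1=2x_0e^{1/\kappa_2}$, the first inequality prevents $x$ from reaching $x_1$. The second limits the duration to $o(1)$.

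We therefore reach a time $T_2\le t_2+1$ with $\mathcal L_F\le\epsilon_0/2$, and so $\mathcal L\le\epsilon_0$. All scores so far are $O(x_1/\gamma(T_1))=o(1)$. The bounds on $\|w(T_2)\|$ follow from Lemma 5.1(i). □

## D Stage 3

### D.1 Proof of Lemma 5.3

Since $\pi_X\ge1/9$, every margin satisfies $\ell(M)\le\frac92\mathcal L$. Hence $M\ge\log(1/\mathcal L)-3\ge b+2$. We also have $\langle w,\nabla_wM\rangle\ge M-b$ and $g(M)(M-b)\ge\ell(M)(M-b-1)$.

With $\rho=\|w\|$ and $\Gamma=\log(1/\mathcal L)-b-4\ge1$, these inequalities give

$$\rho\dot\rho\ge\tfrac12\mathcal L\Gamma,\qquad \dot\Gamma\ge2\dot\rho^2/\mathcal L\ge\Gamma\dot\rho/\rho.$$

So $\Gamma/\rho$ is nondecreasing, and $-\dot{\mathcal L}\ge2\dot\rho^2\ge\mathcal L^2/(2\rho(T_2)^2)$. Integrating proves the claim. □

### D.2 Proof of Lemma 5.4

We choose $\tau$ small, then $\delta_1$ small, and then $R\ge b$ large. The implied constants in this proof are absolute. We use the following values.

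| $X$ | $E_1$ | $E_2$ | $F_1$ | $F_2$ |
|---|---|---|---|---|
| $\langle\hat z,\phi^0(X)\rangle$ | $4$ | $2$ | $2$ | $-2$ |
| $\langle\hat z,\phi^0(\bar X)\rangle$ | $-2$ | $-4$ | $0$ | $0$ |

For $r\ge b$, we have

$$h_s(X)=\langle z_s,\phi_s(X)\rangle+O(\delta_1r)=\langle z_s,\phi^0(X)\rangle+O(\delta_1r).$$

**(i)** Since $\|(\hat z,\hat z)\|=\sqrt{14}$, Cauchy–Schwarz gives $\Psi\le20\tau r\le r$. Also, $\Psi\ge0$ implies $z_s=r(\hat z+O(\sqrt\tau))$. The claims now follow from the table.

**(ii)** Write (3) as $\dot z=\sum_{s,X}\lambda_{s,X}\nu_{s,X}$, where the $\lambda_{s,X}$ are the terms of $\lambda$. For $X\ne F_2$, the vector $\nu_{s,X}$ equals $\phi_s(X)$ in block $s$ and $-\theta_{-s}(\bar X)\phi_{-s}(\bar X)$ in block $-s$. The vector $\nu_{s,F_2}$ equals $-\phi_{-s}(\bar F_2)$ in block $-s$ and zero in block $s$. Note that

$$\nabla\Psi=(\tilde z,\tilde z)-(1-\tau)z/r.$$

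If $\lambda_{s,F_2}>0$, then $h_{-s}(\bar F_2)\ge0$, and so

$$\langle\nabla\Psi,\nu_{s,F_2}\rangle\ge\tau-O(\delta_1)\ge\tau/4.$$

For $X\ne F_2$, the table gives

$$\langle\nabla\Psi,\nu_{s,X}\rangle\ge2-\tau-(1-\tau)M_s(X)/r-O(\delta_1).$$

This is at least $\tau/4$ when $M_s(X)\le(2+\tau/2)r$. The remaining terms have bounded inner products and weights at most $e^{-(2+\tau/2)r}$. Consequently,

$$\dot\Psi\ge\tfrac\tau4\lambda-O(e^{-(2+\tau/2)r}). \tag{10}$$

It remains to bound $\lambda$ from below. If some $h_s(\bar F_2)>0$, then $\lambda\ge q/8$. Otherwise, we use the identity

$$\hat z=\tfrac32\phi^0(E_2)+2\phi^0(F_1)-\phi^0(\bar F_1)-\tfrac52\phi^0(\bar F_2).$$

Pair it with $z_s$, sum over $s$, and use $-h\ge-2\sigma(h)$. This gives

$$\sum_s\big[\tfrac32M_s(E_2)+2M_s(F_1)\big]\le(14+O(\delta_1))r.$$

The coefficients on the left sum to $7$, so one of these margins is at most $(2+\tau/4)r$. In both cases $\lambda\ge\frac q8e^{-(2+\tau/4)r}$. For large $R$, the error term in (10) is at most $\tau\lambda/8$. □

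### D.3 Proof of Theorem 4.2

**Entering the trap.** Along $w^0$ after $t_1$, the table gives

$$\tfrac d{dt}\langle\tilde z,z_++z_-\rangle\ge\tau\lambda,\qquad \|\dot z\|=O(\lambda).$$

If $\int\lambda$ were finite, then $z$ would be bounded and $\lambda$ would be bounded away from zero, a contradiction. Hence $\int\lambda=\infty$ and $r\to\infty$. Lemma 5.4(ii) then gives $\Psi\to\infty$. Fix $T_0$ with $\Psi>R+1$ at $w^0(T_0)$.

**(a)** Since $d\ge0$ along $w^0$, we have $M(F_2)\le0$. The loss of $w^0$ therefore exceeds $\frac q2\log2$ by a positive constant on $[0,T_0]$. By Lemma A.1, there is $\delta_0\le\delta_1$ such that every solution in (a) satisfies (1) on $[0,T_0]$ and has $\Psi>R$ at $T_0$. Lemma 5.4 keeps it blocked afterwards. For Algorithm 1, apply this with a clock that runs only while the neurons are trained.

**(b) and (c)** We bound $Z_s$ up to the first time a score leaves $[-\delta_0,\delta_0]$. Set $\eta=0$ in (b).

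Let $z'_s=w_s+2b(c_1+c_2)$. If $\theta_s(\bar F_2)>0$, then

$$\langle z_s',\phi_s(\bar F_2)\rangle=h_s(\bar F_2)+b(1+O(\delta_1))\ge0.$$

So after $T_0$, the $F_2$ terms cannot increase $\|z'\|$. By Lemma 5.4(i), the other terms have weights at most $e^{-r}$. Hence

$$\tfrac d{dt}\|z'\|\le Ce^{-\|z'\|/\sqrt{14}},\qquad\text{and so}\qquad r(t)=O(\log(2+t)).$$

Lemma 5.4(ii) now gives $\int_{T_0}^t\lambda\le8\Psi(t)/\tau=O(\log(2+t))$. The matrix $G_s$ is bounded before $T_0$ and is $O(r\lambda)$ afterwards. By (4),

$$\|Z_s(t)\|^2\le\omega\exp\big(C\log^2(2+t)-2\eta t\big).$$

In (b), the right side is at most $\sqrt\omega$ if $\kappa$ and $\omega$ are small. In (c), the inequality $2+t\le(2+1/\eta)(2+\eta t)$ bounds the exponent by $O(\log^2(2+1/\eta))$ for all $t$, with the same conclusion. Every score is bounded in absolute value by $\|Z_s\|^2$. So no score leaves $[-\delta_0,\delta_0]$ in the stated time range, and (a) applies. □

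## E Proof of Theorem 6.1

Implied constants here depend only on $L$. Put $n=L-1\ge3$. Then $S$ is a sum of $n$ independent signs, $\mathbb E[y\mid S]=S/n$, and $\chi:=\mathbb E|S|/n$ lies in $(1/n,1/2]$.

By symmetry, $w=a\sum_kv_k+(B-b)\sum_kc_k$. When the scores lie in $[-\delta,\delta]$, the vector $z=(a,B)$ satisfies

$$2K\dot z=\mathbb E\big[(y-\tanh\tfrac f2)\,\theta(X)\,((S,1)+O(\delta))\big].$$

For uniform attention, write $\varrho(S)=S/n-\tanh(f/2)$, which is odd in $S$. Set $r_0=1/(20n)$ and

$$\mathcal R=\{\|z\|\ge r_0,\quad -(n-1)a\le B\le\chi a+r_0/10\}.$$

On $\mathcal R$ we have $a\ge\|z\|/n$ and $B\le2a/3$. This is immediate when $B<0$. When $B\ge0$, it follows from $r_0\le a+B$, which gives $a\ge0.6r_0$.

Since $h(X)=aS+B+O(\delta\|z\|)$, for small $\delta$ we have $h(X)<0$ on $\mathcal R$ whenever $S<0$. Thus $yS<0$ implies $yf\le0$. It suffices to show that $z$ enters $\mathcal R$ and stays there.

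**Entry.** When $\|z\|\le r_0$ and $a\ge0$, we have $0.95/n\le\varrho(S)/S\le1/n$ for $S\ne0$. In Stage 1, starting from $(0,b)$, this gives

$$2K\dot a\ge0.475,\qquad 0\le2K\dot B\le\chi/2.$$

So $\|z\|$ reaches $r_0$ before time $K$. At that time $0<B\le b+\chi a/0.95<\chi a+r_0/10$, and hence $z\in\mathcal R$.

**Invariance.** We check that, for small $\delta$, the flow points strictly inward near each part of the boundary.

1. On $B=-(n-1)a$, only samples with $S=n$ are active, and they have $y=1$. The velocity is a positive multiple of $(n,1)+O(\delta)$, which points inward.

2. On $\|z\|=r_0$, we have
$$2K\langle z,\dot z\rangle=\mathbb E[\varrho(S)\,\sigma(aS+B)]+O(\delta).$$
All terms of the expectation are nonnegative, and the term $S=n$ is at least $0.95\cdot2^{-n}r_0/n$.

3. On $B=\chi a+r_0/10$, exactly the samples with $S\ge0$ are active. Those with $S=0$ cancel in mirror pairs up to $O(\delta)$. For $S>0$ we have $f=(aS+B)(1+O(\delta))$, so attention changes $\tanh(f/2)$ by $O(\delta)$ uniformly. Let $Q(s)=\tanh((as+B)/2)/s$, which is strictly decreasing for $s>0$ by concavity. Since $\mathbb E[S(\chi S-1)\mathbf 1_{S>0}]=0$,
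$$2K(\chi\dot a-\dot B)=\mathbb E\big[(Q(1/\chi)-Q(S))\,S(\chi S-1)\mathbf 1_{S>0}\big]+O(\delta).$$
Every term is nonnegative. The difference $Q(1/\chi)-Q(n)$ is positive and continuous along this half-line, and it tends to $\chi-1/n>0$. The term $S=n$ is therefore bounded away from zero.

Thus $\mathcal R$ is invariant in Stages 1 and 3 for a small enough $\delta=\delta_L$. The neurons do not move in Stage 2, which completes the proof. □
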